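# Output-to-Output Gain of Time-Delay Systems When the Attack Itself Is Randomly Delayed

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attack sent over a network is delayed on its way to the target. We ask what becomes of the output-to-output gain (OOG) when the adversary cannot predict this delay. We consider a noise-free observer-based linear loop and measure expected energies. Each attack route has a positive latency plus an independent jitter of size $\varepsilon$, redrawn from a density at Poisson times. For stable loops with constant loop delays and every $\varepsilon\in(0,1]$, we prove that the OOG is finite if and only if the plant passes a static kernel test. This holds even if the adversary observes the entire past, and unstable zeros away from the origin play no role. We give the exact OOG for open-loop adversaries and show that its limit as $\varepsilon\to0$ is the cyclic OOG. When the test is passed, the damage done before detection is $O(\varepsilon^{-2})$ for open-loop adversaries and $O(\varepsilon^{-4})$ for adversaries using feedback. Both orders are attained, the second only if the measurement delay is at least the latency of the attack routes.

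## 1. Introduction

A communication network affects a control loop in two ways: it delays signals, and it gives adversaries access to them. The most damaging stealthy attacks rely on precise cancellations. A zero-dynamics attack follows a trajectory that the sensors cannot see (Teixeira et al., 2015b). A covert attack subtracts its own effect from the measurements (Smith, 2015).

The output-to-output gain (OOG) of Teixeira et al. (2015a) quantifies such threats. It is the largest performance energy compatible with unit residual energy, and it is infinite if the residual channel has an unstable zero that the performance channel does not share. Seifullaev and Teixeira (2026) recently bounded the OOG of observer-based loops with delayed measurement and actuation. Their model also has delays on the routes of the attack. A footnote sets these aside, because a delayed attack ranges over the same signals as an undelayed one.

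That argument suits an adversary who knows the delays in advance. This paper asks what the OOG is when the adversary does not. We know of no earlier answer.

The closest work on the OOG concerns adversaries who are uncertain about constant model parameters (Teixeira et al., 2015a; Anand et al., 2024). Such uncertainty can be overcome by feedback (Park et al., 2016). Exposing attacks by unpredictable time variation is the idea of moving target defense (Weerakkody and Sinopoli, 2015; Griffioen et al., 2019), and randomly delayed feedback has been used as a watermark against replay (Somarakis et al., 2024). Dual-rate sampling removes unstable zeros, except possibly at zero frequency, for actuator attacks that pass through the hold (Naghnaeian et al., 2015). Here the adversary may use arbitrary continuous-time signals, attack actuators and sensors together, and react to every past delay. Against this adversary we obtain a necessary and sufficient condition and sharp rates.

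The contributions, for the model of Section 2, are the following.

- *A static finiteness test.* For stable loops, the OOG is finite exactly when the attack has no feedthrough to the performance output and no constant attack is both invisible and harmful (Theorem 3).
- *The exact gain.* For stable loops and open-loop attacks, the OOG is given by a frequency sweep (Theorem 2). With or without feedback, it tends to the cyclic OOG as the jitter vanishes (Corollary 1). The OOG can therefore be discontinuous at zero jitter.
- *Sharp rates.* When the test is passed, the damage before detection is at most of order $\varepsilon^{-2}$ or $\varepsilon^{-4}$ (Theorem 1). For a class of stable plants attacked with feedback on both routes, the exponent changes from 2 to 4 exactly when the measurement delay reaches the attack latency (Theorem 4).

Section 2 states the model and Section 3 proves the main results. Section 4 treats two special cases, Section 5 gives examples, and Section 6 concludes.

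## 2. Problem Formulation

We use the loop of Seifullaev and Teixeira (2026), with a constant measurement delay $h_{\rm y}\ge0$ and no physical fault input. The plant is

$$
\begin{aligned}
\dot x&=Ax+Bw+Ea_{\rm u},\qquad w(t)=u(t-\tau_{\rm u}(t)),\qquad E=B\Gamma_{\rm u},\\
y_{\rm p}&=C_{\rm p}x+D_{\rm p}(w+\Gamma_{\rm u}a_{\rm u}),\qquad \tilde y(t)=Cx(t-h_{\rm y})+\Gamma_{\rm y}a_{\rm y}(t).
\end{aligned}\tag{1}
$$

The controller and the residual are

$$
\dot{\hat x}=A\hat x+Bu+Ky_{\rm r},\qquad u=L\hat x,\qquad y_{\rm r}=\tilde y-C\hat x.\tag{2}
$$

The initial history is zero. Throughout, $(A,C)$ is observable, $A+BL$ is Hurwitz, and $E$ and $\Gamma_{\rm y}$ have full column rank. One of the two attack inputs may be absent.

The adversary sends $b=(b_{\rm u},b_{\rm y})$, and the loop receives $a=(a_{\rm u},a_{\rm y})$, where

$$
a_i(t)=b_i(t-\theta_i(t)),\qquad \theta_i(t)=\ell+\varepsilon\xi_i(t),\qquad i\in\{{\rm u},{\rm y}\}.\tag{3}
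$$

Here $\ell>0$ is the latency and $\varepsilon\in(0,1]$ is the jitter size. The processes $\xi_{\rm u},\xi_{\rm y}$ are independent, stationary and piecewise constant. Each is redrawn at the points of a Poisson process of rate $\nu>0$, independently, from a law $\mu$ with a density on $[0,1]$.

Let $\mathcal F_t$ be generated by both processes up to time $t$, and put

$$
\|f\|_T^2=\mathbb E\int_0^T|f(t)|^2dt,\qquad \|f\|=\lim_{T\to\infty}\|f\|_T .
$$

A *feedback attack* (fb) is a progressively measurable $b$ that vanishes for $t<0$ and has $\|b\|_T<\infty$ for all $T$. It may depend on all past delays, and hence on all past signals in the loop. An *open-loop attack* (ol) is a deterministic one.

The actuation delay $\tau_{\rm u}$ is any progressively measurable process with values in $[0,h_{\rm u}]$. We speak of a *stable loop* if $\tau_{\rm u}\equiv h_{\rm u}$ and (1)–(2) is exponentially stable for $a=0$. In that case $y_k=G_ka$ for $k\in\{{\rm p},{\rm r}\}$, where $G_k$ is a constant matrix plus a convolution with an exponentially decaying kernel. We write $G_{k,i}$ for the columns belonging to route $i$.

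**Definition 1.** For either class of attacks, let

$$
OOG_\varepsilon=\sup\{\|y_{\rm p}\|^2:\ \|y_{\rm r}\|^2\le1\}.
$$

With $\Delta=3\ell+2h_{\rm y}+2$, the *running gain* $R_\varepsilon$ is the infimum of all $\gamma\ge0$ such that $\|y_{\rm p}\|_T^2\le\gamma\|y_{\rm r}\|_{T+\Delta}^2$ for all $T$ and all attacks in the class. A superscript indicates the class.

The running gain bounds the damage done up to time $\Delta$ before the expected residual energy reaches its threshold. Clearly $OOG_\varepsilon\le R_\varepsilon$, and each open-loop gain is at most its feedback counterpart.

The following static condition will decide finiteness:

$$
D_{\rm p}\Gamma_{\rm u}=0\qquad\text{and}\qquad
\ker\begin{bmatrix}A&E&0\\ C&0&\Gamma_{\rm y}\end{bmatrix}\subseteq\ker\begin{bmatrix}C_{\rm p}&0&0\end{bmatrix}.\tag{S}
$$

It involves neither the gains $K,L$, nor the delays, nor the law of the jitter.

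## 3. Main result: the output-to-output gain under jitter

We write $\lesssim$ for an inequality up to a constant independent of $\varepsilon$, $T$, $b$ and $\tau_{\rm u}$. Transfer functions act on signals that vanish for $t<0$. Set

$$
J=\frac1{s+1},\qquad F=\frac s{s+1}.
$$

Two elementary facts are used repeatedly. First, every $H_\infty$ transfer function is causal, and hence bounded in $\|\cdot\|_T$. Second, if $f$ is locally absolutely continuous and $0\le\tau(t)\le h$, then $|f(t)-f(t-\tau(t))|\le\int_{t-h}^t|\dot f|$, so

$$
\|f-f(\cdot-\tau)\|_T\le h\|\dot f\|_T.\tag{4}
$$

By (2), $\dot{\hat x}=(A+BL)\hat x+Ky_{\rm r}$. Thus $\hat x$, $u$ and $\dot u$ are stable proper filters of $y_{\rm r}$, and (4) gives

$$
\|\tilde y\|_T+\|w\|_T\lesssim\|y_{\rm r}\|_T.\tag{5}
$$

This does not require stability of the loop.

### 3.1 What the residual reveals about the attack

Jitter turns any variation of $b$ into noise that the adversary cannot cancel in advance. We measure the variation by

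$$
\Omega_{\rm u}(T)=\|JFb_{\rm u}\|_T,\qquad \Omega_{\rm y}(T)=\|Fb_{\rm y}\|_T,
$$

and define the slow part of the attack as $\bar b=\frac{3s+1}{(s+1)^3}\,b$.

**Lemma 1.** Every feedback attack satisfies

$$
\|\dot{\bar b}_{\rm u}\|_T+\|J(a_{\rm u}-\bar b_{\rm u})\|_T\lesssim\Omega_{\rm u}(T),\qquad
\|\dot{\bar b}_{\rm y}\|_T+\|a_{\rm y}-\bar b_{\rm y}\|_T\lesssim\Omega_{\rm y}(T).
$$

*Proof.* Fix a route. For a progressively measurable $f$, write $f^\theta(t)=f(t-\theta(t))$. For given $r$, the solutions of $t-\theta(t)=r$ lie in $[r+\ell,r+\ell+\varepsilon]$. Their number is at most one plus the number of redraws in that interval, which is independent of $\mathcal F_r$. A change of variables gives

$$
\|f^\theta\|_T^2\le(1+\nu\varepsilon)\|f\|_T^2.\tag{6}
$$

Now let $f$ be locally absolutely continuous. A redraw to the value $q$ at time $t$ makes $f^\theta$ jump by the predictable amount $d(t,q)=f(t-\ell-\varepsilon q)-f(t-\theta(t-))$. By (6),

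$$
\mathbb E\int_0^T\!\!\int|d(t,q)|^2\mu(dq)\,dt\lesssim\|f\|_T^2 .
$$

If $N(t)$ is the sum of these jumps up to $t$, then

$$
J(\dot f)^\theta(t)=Ff^\theta(t)-\int_0^te^{-(t-r)}dN(r).
$$

Split $dN$ into its compensator $\nu\int d(r,q)\mu(dq)\,dr$ and a martingale increment. Young's inequality for the first part and the Itô isometry for the second yield

$$
\|J(\dot f)^\theta\|_T\lesssim\|f\|_T.\tag{7}
$$

Put $\phi=(F+3J)JFb$. Direct calculation gives

$$
\dot{\bar b}=(3F+J)JFb,\qquad b-\bar b=\dot\phi=(F+3J)F^2b.
$$

The first identity bounds $\dot{\bar b}$. On each route, $a-\bar b=(\bar b^\theta-\bar b)+(\dot\phi)^\theta$. Apply (4) to the first term. To the second, apply (7) on the actuator route and (6) on the sensor route. ∎

Let $\nabla_\eta f(t)=f(t)-f(t-\eta)$. The next lemma recovers $Ff$ from small differences.

**Lemma 2.** For $0<\eta_1\le1$, with constants independent of $f$ and $\eta_1$,

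$$
\|Ff\|_T^2\lesssim\eta_1^{-3}\int_0^{\eta_1}\|\nabla_\eta f\|_T^2\,d\eta,\qquad
\|Ff\|_T^2\lesssim\varepsilon^{-2}\iint\|\nabla_{\varepsilon|q-q'|}f\|_T^2\,\mu(dq)\mu(dq').
$$

*Proof.* The operator $\int_0^1\nabla_\eta\,d\eta$ has transfer function $Q(s)=\int_0^1(1-e^{-s\eta})d\eta$. In the closed right half-plane, $\operatorname{Re}Q>0$ except at the simple zero $s=0$, and $Q\to1$ at infinity. Hence $F/Q\in H_\infty$, and $\|Ff\|_T^2\lesssim\int_0^1\|\nabla_\eta f\|_T^2d\eta$.

Telescoping gives $\|\nabla_\eta f\|_T\le n\|\nabla_{\eta/n}f\|_T$. Taking $n=\lceil1/\eta_1\rceil$ proves the first inequality.

Let $\varrho$ be the density of $\mu$. The density of $q-q'$ dominates the autocorrelation of $\min(\varrho,1)$, which is continuous and positive at zero. So for some $c>0$ and $\eta_0\in(0,1]$, the density of $\varepsilon|q-q'|$ is at least $c/\varepsilon$ on $[0,\varepsilon\eta_0]$. Take $\eta_1=\varepsilon\eta_0$. ∎

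The key step is to bound the variation of the attack by the residual. Put

$$
\kappa=\begin{cases}1&\text{if the attack is open-loop, or }h_{\rm y}<\ell,\text{ or only one route is present},\\ 2&\text{otherwise.}\end{cases}
$$

**Lemma 3.** Every feedback attack satisfies

$$
\Omega_{\rm y}(T)\lesssim\varepsilon^{-1}\|y_{\rm r}\|_{T+\ell+1},\qquad
\Omega_{\rm u}(T)\lesssim\varepsilon^{-\kappa}\|y_{\rm r}\|_{T+3\ell+h_{\rm y}+2}.
$$

*Proof.* We use the following form of the fact that a second moment dominates a conditional variance. Suppose $Y=Y_q$ depends only on a $\sigma$-algebra $\mathcal G$ and on an independent draw $q\sim\mu$. Then

$$
\mathbb E|Y|^2\ge\tfrac12\,\mathbb E\iint|Y_q-Y_{q'}|^2\mu(dq)\mu(dq').\tag{8}
$$

*Sensor route.* Fix $t$, let $t_0=t-\max(\ell,h_{\rm y})$, and set

$$
Y(t)=\tilde y(t)-C\int_{t_0}^{t-h_{\rm y}}e^{A(t-h_{\rm y}-r)}Bw(r)\,dr .
$$

By (5), $\|Y\|_T\lesssim\|y_{\rm r}\|_T$. Let $\mathcal G$ be generated by $\mathcal F_{t-\ell}$, the process $\xi_{\rm u}$, and the redraw times of $\xi_{\rm y}$.

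Everything received by time $t$ was sent by time $t-\ell$. Hence $x(t_0)$ and the restriction of $a_{\rm u}$ to $(-\infty,t]$ are $\mathcal G$-measurable. By variation of constants, so is $Y(t)-\Gamma_{\rm y}b_{\rm y}(t-\ell-\varepsilon\xi_{\rm y}(t))$.

With probability $1-e^{-\nu\ell}$, independently of $\mathcal F_{t-\ell}$, the value $\xi_{\rm y}(t)$ was drawn after $t-\ell$. Applying (8) on this event gives

$$
\mathbb E|Y(t)|^2\gtrsim\mathbb E\iint|b_{\rm y}(t-\ell-\varepsilon q)-b_{\rm y}(t-\ell-\varepsilon q')|^2\mu(dq)\mu(dq').
$$

Integrate over $t\in[0,T+\ell+1]$ and apply Lemma 2. This proves the first bound.

*Actuator route.* Take $\delta=\min(1,\ell-h_{\rm y})$ if $h_{\rm y}<\ell$, and $\delta=\min(1,\ell)$ otherwise. For $r\in[0,\delta]$, define

$$
\begin{aligned}
Y(t,r)&=\tilde y(t+h_{\rm y}+r)-C\int_0^re^{A(r-r')}Bw(t+r')\,dr'\\
&=Ce^{Ar}x(t)+C\int_0^re^{A(r-r')}Ea_{\rm u}(t+r')\,dr'+\Gamma_{\rm y}a_{\rm y}(t+h_{\rm y}+r).
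\end{aligned}\tag{9}
$$

Let $t+r_1<t+r_2$ be the first two redraw times of $\xi_{\rm u}$ after $t$. Let $q$ be the value drawn at $t+r_1$. Let $\mathcal G$ be generated by all redraw times and all drawn values of both routes, except $q$.

If $\kappa=1$, the last term of (9) is $\mathcal G$-measurable: it is absent, or $b_{\rm y}$ is deterministic, or it was sent by time $t$. If $\kappa=2$, redefine $Y$ by replacing that term with the $\mathcal G$-measurable term $\Gamma_{\rm y}\bar b_{\rm y}(t)$. By (4), (5) and Lemma 1, in both cases

$$
\mathbb E\int_0^{T+\ell+1}\!\!\int_0^\delta|Y(t,r)|^2dr\,dt\lesssim M^2,\qquad
M=\|y_{\rm r}\|_{T_1}+(\kappa-1)\,\Omega_{\rm y}(T_1),\tag{10}
$$

where $T_1=T+2\ell+h_{\rm y}+1$.

Since $\delta\le\ell$, the values of $b_{\rm u}$ used in (9) are $\mathcal F_t$-measurable. Thus $q$ enters $Y$ only through the delay on $[t+r_1,t+r_2)$. Put

$$
\beta(r)=b_{\rm u}(t+r-\ell-\varepsilon q)-b_{\rm u}(t+r-\ell-\varepsilon q'),\qquad V(r)=\int_0^re^{-Ar'}E\beta(r')\,dr'.
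$$

If $r_2\le\delta/2\le r$, then

$$
Y_q(t,r)-Y_{q'}(t,r)=Ce^{Ar}\big(V(r_2)-V(r_1)\big).
$$

Observability gives $\int_{\delta/2}^\delta|Ce^{Ar}v|^2dr\gtrsim|v|^2$. The pair $(r_1,r_2)$ is independent of $\mathcal F_t$. Its density $\nu^2e^{-\nu r_2}$ is bounded below on the triangle $\mathcal T=\{0<r_1<r_2<\delta/2\}$. So (8) implies

$$
\mathbb E\int_0^\delta|Y(t,r)|^2dr\gtrsim\mathbb E\iint\!\int_{\mathcal T}|V(r_2)-V(r_1)|^2\,dr_1dr_2\,\mu(dq)\mu(dq').\tag{11}
$$

Next we remove the weight $e^{-Ar'}$. Let $V_0$ be $V$ minus its mean over $[0,\delta/2]$. The integral over $\mathcal T$ in (11) equals $\frac\delta2\int_0^{\delta/2}|V_0|^2$. Integration by parts gives

$$
E\int_{r_1}^{r_2}\beta=\Big[e^{Ar}V_0(r)\Big]_{r_1}^{r_2}-\int_{r_1}^{r_2}Ae^{Ar}V_0(r)\,dr .
$$

As $E$ is injective, (11) remains true with $\int_{r_1}^{r_2}\beta$ in place of $V(r_2)-V(r_1)$.

With $U(t)=\int_0^tb_{\rm u}$, we have

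$$
\Big|\int_{r_1}^{r_2}\beta\Big|=\big|\nabla_{r_2-r_1}\nabla_{\varepsilon|q-q'|}U\big(t+r_2-\ell-\varepsilon\min(q,q')\big)\big|.
$$

As $t$ runs over $[0,T+\ell+1]$, the argument on the right covers $[0,T]$. The image of Lebesgue measure on $\mathcal T$ under $r_2-r_1$ has density at least $\delta/4$ on $[0,\delta/4]$. Hence (10) gives

$$
\iint\!\int_0^{\delta/4}\|\nabla_\eta\nabla_{\varepsilon|q-q'|}U\|_T^2\,d\eta\,\mu(dq)\mu(dq')\lesssim M^2 .
$$

Apply the two parts of Lemma 2 in turn, using that $F$ commutes with $\nabla_\eta$. Since $F^2U=JFb_{\rm u}$, we obtain $\Omega_{\rm u}(T)\lesssim\varepsilon^{-1}M$. If $\kappa=2$, insert the bound already proved for $\Omega_{\rm y}(T_1)$. ∎

A stealthy attack is therefore close to a slowly moving constant, and (S) excludes harmful attacks of that kind.

**Theorem 1.** Assume (S). Then, whether or not the loop is stable, every feedback attack satisfies

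$$
\|y_{\rm p}\|_T^2\lesssim\varepsilon^{-2\kappa}\|y_{\rm r}\|_{T+\Delta}^2\qquad\text{for all }T.
$$

*Proof.* Choose $K_0$ such that $A_0=A-K_0C$ is Hurwitz. Put

$$
z(t)=x(t-h_{\rm y}),\qquad \bar z=-A_0^{-1}(E\bar b_{\rm u}-K_0\Gamma_{\rm y}\bar b_{\rm y}),\qquad e=z-\bar z.
$$

Then $e(0)=0$, and

$$
\dot e=A_0e+Bw(\cdot-h_{\rm y})+K_0\tilde y+E\big(a_{\rm u}(\cdot-h_{\rm y})-\bar b_{\rm u}\big)-K_0\Gamma_{\rm y}(a_{\rm y}-\bar b_{\rm y})-\dot{\bar z}.
$$

The resolvent $(sI-A_0)^{-1}$ is an $H_\infty$ multiple of $J$. Therefore (4), (5) and Lemma 1 give

$$
\|e\|_T\lesssim\Lambda(T):=\|y_{\rm r}\|_T+\Omega_{\rm u}(T)+\Omega_{\rm y}(T).
$$

Moreover,

$$
C\bar z+\Gamma_{\rm y}\bar b_{\rm y}=\tilde y-Ce-\Gamma_{\rm y}(a_{\rm y}-\bar b_{\rm y}),\qquad
A\bar z+E\bar b_{\rm u}=K_0(C\bar z+\Gamma_{\rm y}\bar b_{\rm y}).
$$

Both signals have $\|\cdot\|_T$-norm $\lesssim\Lambda(T)$. By the kernel inclusion in (S), $C_{\rm p}\bar z$ is a fixed linear function of them. Since $D_{\rm p}\Gamma_{\rm u}=0$,

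$$
y_{\rm p}(\cdot-h_{\rm y})=C_{\rm p}\bar z+C_{\rm p}e+D_{\rm p}w(\cdot-h_{\rm y}).
$$

Hence $\|y_{\rm p}\|_T\lesssim\Lambda(T+h_{\rm y})$, and Lemma 3 completes the proof. ∎

### 3.2 Exact value and finiteness

For a stable loop, let $\chi(\omega)=\int e^{-j\omega q}\mu(dq)$ and define

$$
\begin{aligned}
H_{k,i}(\omega)&=\frac1\pi\int_{\mathbb R}\frac{\nu\,G_{k,i}(j\omega')^*G_{k,i}(j\omega')}{\nu^2+(\omega-\omega')^2}\,d\omega',\\
W_k(\omega)&=|\chi(\varepsilon\omega)|^2G_k(j\omega)^*G_k(j\omega)+\big(1-|\chi(\varepsilon\omega)|^2\big)\operatorname{diag}\big(H_{k,{\rm u}}(\omega),H_{k,{\rm y}}(\omega)\big).
\end{aligned}\tag{12}
$$

The first term of $W_k$ accounts for the part of the attack that arrives coherently. The remainder is spread over all frequencies, where no zero can hide it. Spectral decompositions of this type are classical for random channels and sampling jitter (Zadeh, 1950; Balakrishnan, 1962). What Lemma 3 adds is that attacks of infinite energy achieve nothing more.

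**Theorem 2.** For a stable loop,

$$
OOG_\varepsilon^{\rm ol}=\inf\{\gamma\ge0:\ W_{\rm p}(\omega)\le\gamma W_{\rm r}(\omega)\ \text{for all }\omega\in\mathbb R\}.\tag{13}
$$

*Proof.* Denote the right-hand side by $\gamma_\varepsilon$.

First let $b\in L_2(\mathbb R)$. Put $n_i=a_i-\mathbb Ea_i$ and $\beta_q(t)=b_i(t-\ell-\varepsilon q)-\mathbb Ea_i(t)$. With probability $e^{-\nu|t-r|}$ there is no redraw between $r$ and $t$. Otherwise the two delays are independent. Thus

$$
\mathbb E\,n_i(t)n_i(r)^*=e^{-\nu|t-r|}\int\beta_q(t)\beta_q(r)^*\mu(dq).
$$

This is also the second-moment kernel of $e^{j\zeta t}\beta_q(t)$, where $q\sim\mu$ and $\zeta$ is an independent Cauchy variable of scale $\nu$. The two random signals therefore produce the same expected output energy. The $n_i$ are centered and independent, and $e^{-j\varepsilon\omega q}$ has variance $1-|\chi(\varepsilon\omega)|^2$. Plancherel's theorem now gives

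$$
\mathbb E\int_{\mathbb R}|y_k|^2dt=\frac1{2\pi}\int_{\mathbb R}\hat b^*W_k\hat b\,d\omega.\tag{14}
$$

Let $0\le\gamma<\gamma_\varepsilon$. The $W_k$ are bounded and continuous, so some $b\in L_2(\mathbb R)$ has $\int\hat b^*(W_{\rm p}-\gamma W_{\rm r})\hat b>0$. By density and shift invariance, we may take $b$ compactly supported in $[0,\infty)$. Its real or imaginary part satisfies the same inequality. Hence $OOG^{\rm ol}_\varepsilon\ge\gamma_\varepsilon$.

Conversely, assume $\gamma_\varepsilon<\infty$, and let $b$ be any open-loop attack with $\|y_{\rm r}\|<\infty$. By Lemma 3, $JFb\in L_2$. Define $\hat b$ as the transform of $JFb$ divided by $JF$, and set

$$
f_n(s)=\frac{s}{s+1/n}\cdot\frac{n}{s+n},\qquad b^n=f_nb.\tag{15}
$$

Then $b^n\in L_2$, because $f_n/(JF)\in H_\infty$. Also $b^n\to b$ in every $L_2[0,T]$, so the responses $y_k^n$ converge to $y_k$ in every $\|\cdot\|_T$.

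The filter $f_n$ is a convolution with a measure of total variation at most 2. By stationarity, delaying $b$ by a constant does not change $\|y_{\rm r}\|$. Minkowski's inequality thus gives $\|y_{\rm r}^n\|\le2\|y_{\rm r}\|$.

On the imaginary axis, $|f_n|\le1$ and $f_n\to1$ almost everywhere. By (14) and Fatou's lemma, $\int\hat b^*W_{\rm r}\hat b<\infty$. By dominated convergence, $(y^n_{\rm r})$ is Cauchy in $\|\cdot\|$, and its limit must be $y_{\rm r}$. Finally,

$$
\|y_{\rm p}\|^2\le\liminf\|y^n_{\rm p}\|^2\le\gamma_\varepsilon\lim\|y_{\rm r}^n\|^2=\gamma_\varepsilon\|y_{\rm r}\|^2 .\qquad∎
$$

**Theorem 3 (Finiteness).** Consider a stable loop and any $\varepsilon\in(0,1]$. If (S) holds, then $OOG^{\rm ol}_\varepsilon$, $OOG^{\rm fb}_\varepsilon$, $R^{\rm ol}_\varepsilon$ and $R^{\rm fb}_\varepsilon$ are all finite. Otherwise they are all infinite.

*Proof.* The first claim follows from Theorem 1. For the second, suppose that the smallest of the four gains, $OOG_\varepsilon^{\rm ol}$, is finite. By Theorem 2, $W_{\rm p}\le\gamma W_{\rm r}$ for some $\gamma$.

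Take $v=(v_{\rm u},0)$ and let $\omega\to\infty$. Then $v^*W_{\rm r}v\to0$ and $v^*W_{\rm p}v\to|D_{\rm p}\Gamma_{\rm u}v_{\rm u}|^2$. Hence $D_{\rm p}\Gamma_{\rm u}=0$.

Now let $Ax_0+Ev_{\rm u}=0$ and $Cx_0+\Gamma_{\rm y}v_{\rm y}=0$. Then $(x,\hat x)=(x_0,0)$ is the unique equilibrium under the constant input $v=(v_{\rm u},v_{\rm y})$. Therefore $G_{\rm r}(0)v=0$ and $G_{\rm p}(0)v=C_{\rm p}x_0$. Since $W_k(0)=G_k(0)^*G_k(0)$, we obtain $C_{\rm p}x_0=0$. ∎

**Remark 1.** The delay has to vary in time. On a single route, an unknown constant delay merely shifts both outputs, and the OOG is unchanged.

Let $\gamma_{\rm c}\in[0,\infty]$ be the infimum of all $\gamma\ge0$ with $G_{\rm p}^*G_{\rm p}\le\gamma G_{\rm r}^*G_{\rm r}$ on the imaginary axis. For delay-free loops this is the *cyclic* OOG, which is defined by requiring the adversary to return the state to zero (Arnström and Teixeira, 2025). Vanishing jitter produces the same value without that requirement.

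**Corollary 1.** For a stable loop, $OOG^{\rm ol}_\varepsilon\le OOG^{\rm fb}_\varepsilon\le\gamma_{\rm c}$, and both gains tend to $\gamma_{\rm c}$ as $\varepsilon\to0$.

*Proof.* For the upper bound, assume $\gamma_{\rm c}<\infty$ and take a feedback attack with $\|y_{\rm r}\|<\infty$. By Lemmas 1 and 3, $JFa=J^2\dot{\bar b}+FJ(a-\bar b)$ lies in $L_2$ almost surely. So does $f_na$, with $f_n$ from (15). Since $f_ny_k=G_kf_na$, almost surely

$$
\int_0^\infty|f_ny_{\rm p}|^2\le\gamma_{\rm c}\int_0^\infty|f_ny_{\rm r}|^2\le\gamma_{\rm c}\int_0^\infty|y_{\rm r}|^2.
$$

Let $n\to\infty$ and take expectations.

As $\varepsilon\to0$, $W_k\to G_k^*G_k$ pointwise. Hence (13) gives $\liminf OOG^{\rm ol}_\varepsilon\ge\gamma_{\rm c}$. ∎

### 3.3 Sharp growth rates

The bound in Corollary 1 ignores zeros in the open right half-plane. A growing attack must eventually stop, and the OOG counts the residual that stopping produces. These zeros do affect the running gain, and they show that both exponents in Theorem 1 are optimal. We write $\asymp$ for equality up to constant factors as $\varepsilon\to0$.

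**Theorem 4.** Consider a stable loop satisfying (S), and let $\operatorname{Re}\lambda\ge0$.

(i) If $G_{\rm r}(\lambda)v=0$ and $G_{\rm p}(\lambda)v\ne0$ for some $v$, then $R^{\rm ol}_\varepsilon\asymp\varepsilon^{-2}$.

(ii) Suppose that $A$ is Hurwitz and $\Gamma_{\rm y}=I$. Suppose also that $(\lambda I-A)x_0=Ev_{\rm u}$, $Cx_0=0$ and $C_{\rm p}x_0\ne0$ for some $x_0,v_{\rm u}$. Then $R^{\rm ol}_\varepsilon\asymp\varepsilon^{-2}$ and

$$
R^{\rm fb}_\varepsilon\asymp\begin{cases}\varepsilon^{-2},&h_{\rm y}<\ell,\\ \varepsilon^{-4},&h_{\rm y}\ge\ell.\end{cases}
$$

*Proof.* The upper bounds are Theorem 1. For the lower bounds we may use complex attacks, since energies add over real and imaginary parts. Let $\alpha=\operatorname{Re}\lambda$. The $O$-terms below are uniform in $\varepsilon$ and in the jitter, and $c>0$ is a fixed decay rate.

(i) Send $b(t)=ve^{\lambda(t+\ell)}$ for $t\ge0$. Then $a$ is bounded on $[0,\ell+1]$, and afterwards $a(t)=ve^{\lambda t}+O(\varepsilon e^{\alpha t})$. By stability,

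$$
y_k(t)=G_k(\lambda)ve^{\lambda t}+O(\varepsilon e^{\alpha t}+e^{-ct}).
$$

Divide $\|y_{\rm p}\|_T^2$ and $\|y_{\rm r}\|_{T+\Delta}^2$ by $\int_0^Te^{2\alpha t}dt$, and let $T\to\infty$. For small $\varepsilon$, the first quotient stays bounded away from zero. The upper limit of the second is $O(\varepsilon^2)$.

(ii) Under the input $(v_{\rm u},0)e^{\lambda t}$, the loop has the exponential solution $(x,\hat x)=(x_0e^{\lambda t},0)$. So (i) applies with $v=(v_{\rm u},0)$. It remains to treat feedback attacks when $h_{\rm y}\ge\ell$.

Keep $b_{\rm u}$ as in (i). Let $x^a$ solve $\dot x^a=Ax^a+Ea_{\rm u}$ from rest, and put $m=Cx^a$. As $A$ is Hurwitz,

$$
x^a=x_0e^{\lambda t}+O(\varepsilon e^{\alpha t}+e^{-ct}).
$$

Since $C(Ax_0+Ev_{\rm u})=\lambda Cx_0=0$, it follows that $\dot m=O(\varepsilon e^{\alpha t}+e^{-ct})$.

Send $b_{\rm y}(t)=-m(t+\ell-h_{\rm y})$, which is causal because $h_{\rm y}\ge\ell$. Then $(x-x^a,\hat x)$ obeys the loop equations with no actuator attack and with the sensor input

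$$
m(t-h_{\rm y})-m(t-h_{\rm y}-\varepsilon\xi_{\rm y}(t))=O(\varepsilon^2e^{\alpha t}+e^{-ct}).
$$

Thus $y_{\rm r}=O(\varepsilon^2e^{\alpha t}+e^{-ct})$, while $y_{\rm p}=C_{\rm p}x_0e^{\lambda t}+O(\varepsilon e^{\alpha t}+e^{-ct})$. Conclude as in (i). ∎

**Remark 2.** When $h_{\rm y}\ge\ell$, the adversary can observe its own timing error at the actuator and send a correction that reaches the controller together with the measurement. Only the timing error of that correction remains visible. Keeping the measurement delay below the attack latency prevents this.

## 4. Special cases

### 4.1 Delay-free loops

Let the loop be stable with $h_{\rm u}=h_{\rm y}=0$. Take a realization $(\mathcal A,\mathcal B,\mathcal C,\mathcal D)$ of $G_{k,i}$ with $\mathcal A$ Hurwitz. Solve $\mathcal A^{\rm T}P+P\mathcal A+\mathcal C^{\rm T}\mathcal C=0$, and put

$$
Z(s)=\tfrac12\mathcal D^{\rm T}\mathcal D+(\mathcal D^{\rm T}\mathcal C+\mathcal B^{\rm T}P)(sI-\mathcal A)^{-1}\mathcal B .
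$$

On the imaginary axis, $Z+Z^*=G_{k,i}^*G_{k,i}$. The integral in (12) is a Poisson integral, so

$$
H_{k,i}(\omega)=Z(\nu+j\omega)+Z(\nu+j\omega)^*.\tag{16}
$$

Evaluating (13) therefore takes only Lyapunov equations and a frequency sweep.

Formula (16) also resolves the case where $\gamma_{\rm c}=\infty$ because the residual has the larger relative degree. Let $\sigma^2$ be the variance of $\mu$.

**Corollary 2 (Relative degree gap).** Consider a stable delay-free loop with one scalar actuator attack and no sensor attack. Assume that $G_{\rm r}(j\omega)\neq0$ for all real $\omega$. Assume also that $|G_k(j\omega)|\sim c_k|\omega|^{-n_k}$ at infinity, with $c_k>0$ and $1\le n_{\rm p}<n_{\rm r}$. Put $\vartheta=1-n_{\rm p}/n_{\rm r}$. Then, as $\varepsilon\to0$,

$$
OOG^{\rm ol}_\varepsilon\sim\frac{c_{\rm p}^2}{c_{\rm r}^2}\,\vartheta^\vartheta(1-\vartheta)^{1-\vartheta}\left(\frac{c_{\rm r}^2}{2\nu\sigma^2\|G_{\rm r}\|_{H_2}^2\,\varepsilon^2}\right)^{\vartheta}.
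$$

*Proof.* We drop the route index. Here $\mathcal D=0$, $\mathcal B^{\rm T}P\mathcal B=\|G_k\|^2_{H_2}$ and $2\mathcal B^{\rm T}P\mathcal A\mathcal B=-|\mathcal C\mathcal B|^2$. Expanding (16) at infinity gives

$$
\omega^2H_k(\omega)\to2\nu\|G_k\|_{H_2}^2+|\mathcal C\mathcal B|^2 .
$$

For the residual, $\mathcal C\mathcal B=0$. As $H_{\rm r}$ is positive and continuous, both $H_{\rm p}/H_{\rm r}$ and $|G_{\rm p}|^2/H_{\rm r}$ are bounded. Hence, uniformly in $\omega$ and $\varepsilon$,

$$
W_{\rm p}/W_{\rm r}=\Phi+O(1),\qquad \Phi=|\chi(\varepsilon\omega)|^2|G_{\rm p}|^2/W_{\rm r}.
$$

Fix a large $M$. For $|\omega|\le M$, we have $\Phi\le|G_{\rm p}|^2/|G_{\rm r}|^2$. For $|\omega|\ge1/(M\varepsilon)$, the factor $1-|\chi(\varepsilon\omega)|^2$ is bounded below, since $\mu$ has a density. On both ranges, $\Phi$ is therefore bounded independently of $\varepsilon$.

Between these ranges, use $1-|\chi(\varepsilon\omega)|^2\sim\sigma^2\varepsilon^2\omega^2$. Up to a factor that tends uniformly to one as $M\to\infty$, $\Phi$ equals

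$$
\frac{c_{\rm p}^2\,\omega^{-2n_{\rm p}}}{c_{\rm r}^2\,\omega^{-2n_{\rm r}}+2\nu\sigma^2\|G_{\rm r}\|_{H_2}^2\varepsilon^2}.
$$

The maximum of this expression is the stated value. It is attained at $|\omega|\asymp\varepsilon^{-1/n_{\rm r}}$, which lies in the middle range for small $\varepsilon$ because $n_{\rm r}\ge2$. Let $\varepsilon\to0$ and then $M\to\infty$. ∎

### 4.2 A shared actuator route

Theorem 1 does not require $\tau_{\rm u}$ to be independent of the jitter. It thus covers $\tau_{\rm u}=\theta_{\rm u}$, where the control signal and the attack travel together. An operator can arrange this without separating the two signals, by placing a random buffer directly in front of the actuator. If only the actuator route is attacked and (S) holds, the buffer guarantees $R^{\rm fb}_\varepsilon=O(\varepsilon^{-2})$. Stability of the buffered loop must be checked separately.

## 5. Numerical example

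All values below are computed analytically. We take $B=[0,\,1]^{\rm T}$, $\Gamma_{\rm u}=1$ and $D_{\rm p}=0$.

*An unstable zero.* Consider a delay-free loop without sensor attack, with

$$
A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad C=[1,\,-1],\quad C_{\rm p}=[1,\,0],\quad L=[-1,\,-2],\quad K=[3,\,1]^{\rm T}.
$$

Then

$$
G_{\rm r}=\frac{1-s}{(s+1)^2},\qquad G_{\rm p}=\frac{s^2+4s+11}{(s+1)^4},\qquad
\left|\frac{G_{\rm p}(j\omega)}{G_{\rm r}(j\omega)}\right|^2=\frac{121-6\omega^2+\omega^4}{(1+\omega^2)^3}.
$$

Without jitter, $a=e^t$ gives $y_{\rm r}=-te^{-t}$ and an unbounded $y_{\rm p}$, so the OOG is infinite. The ratio above is largest at $\omega=0$, where jitter has no effect. Theorem 2 and Corollary 1 therefore give

$$
OOG^{\rm ol}_\varepsilon=OOG^{\rm fb}_\varepsilon=121\qquad\text{for every }\varepsilon\in(0,1].
$$

By Theorems 1 and 4, both running gains are of order $\varepsilon^{-2}$.

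*A relative degree gap.* Keep $A$ and $L$, and take $C=[1,\,0]$, $C_{\rm p}=[0,\,1]$ and $K=[2,\,1]^{\rm T}$. Now

$$
G_{\rm r}=\frac1{(s+1)^2},\qquad G_{\rm p}=\frac{s(s^2+4s+6)}{(s+1)^4},\qquad \|G_{\rm r}\|^2_{H_2}=\frac14 .
$$

Even the cyclic OOG is infinite. For uniform $\mu$, Corollary 2 gives $OOG^{\rm ol}_\varepsilon\sim\varepsilon^{-1}\sqrt{6/\nu}$.

*All channels attacked.* Finally, let

$$
A=\begin{bmatrix}0&1\\-1&-2\end{bmatrix},\quad C=[1,\,-1],\quad C_{\rm p}=[0,\,1],\quad \Gamma_{\rm y}=1.
$$

Choose $K$ and $L$ small enough that the loop is stable for all constant delays. Without jitter, every actuator attack can be made covert. Nevertheless (S) holds, because $Ax+Bv_{\rm u}=0$ forces $x_2=0$. Under jitter, all four gains are thus finite.

Theorem 4(ii) applies with $\lambda=1$, $x_0=[1,\,1]^{\rm T}$ and $v_{\rm u}=4$. The feedback running gain is of order $\varepsilon^{-2}$ for $h_{\rm y}<\ell$, and of order $\varepsilon^{-4}$ for $h_{\rm y}\ge\ell$.

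## 6. Conclusions

Delays on the attack routes matter when the adversary cannot predict them. For stable loops under the jitter model (3), arbitrarily small jitter reduces finiteness of the OOG to the static test (S). The open-loop OOG has an exact frequency formula, and the limit of the OOG under vanishing jitter is the cyclic OOG. Under (S), the damage before detection is at most of order $\varepsilon^{-2}$, unless an adversary using feedback holds both routes and is at least as fast as the measurements. In that case the order can be $\varepsilon^{-4}$, and no larger.

We have not determined the exact feedback OOG at fixed $\varepsilon$ in general. Rate-limited jitter and measurement noise also remain to be studied.

## References

Anand, S.C., Teixeira, A.M.H., and Ahlén, A. (2024). Risk assessment of stealthy attacks on uncertain control systems. *IEEE Transactions on Automatic Control*, 69, 3214–3221.

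Arnström, D. and Teixeira, A.M.H. (2025). Efficiently computing the cyclic output-to-output gain. arXiv:2509.16665.

Balakrishnan, A.V. (1962). On the problem of time jitter in sampling. *IRE Transactions on Information Theory*, 8, 226–236.

Griffioen, P., Weerakkody, S., and Sinopoli, B. (2019). A moving target defense for securing cyber-physical systems. arXiv:1902.01423.

Naghnaeian, M., Hirzallah, N., and Voulgaris, P.G. (2015). Dual rate control for security in cyber-physical systems. arXiv:1504.07586.

Park, G., Shim, H., Lee, C., Eun, Y., and Johansson, K.H. (2016). When adversary encounters uncertain cyber-physical systems: Robust zero-dynamics attack with disclosure resources. In *55th IEEE Conference on Decision and Control*.

Seifullaev, R. and Teixeira, A.M.H. (2026). Performance analysis of time-delay systems under external perturbations using output-to-output gain. arXiv:2608.28969.

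Smith, R.S. (2015). Covert misappropriation of networked control systems: Presenting a feedback structure. *IEEE Control Systems Magazine*, 35(1), 82–92.

Somarakis, C., Goyal, R., Noorani, E., and Rane, S. (2024). Delay-induced watermarking for detection of replay attacks in linear systems. arXiv:2404.00850.

Teixeira, A., Sandberg, H., and Johansson, K.H. (2015a). Strategic stealthy attacks: The output-to-output $\ell_2$-gain. In *54th IEEE Conference on Decision and Control*, 2582–2587.

Teixeira, A., Shames, I., Sandberg, H., and Johansson, K.H. (2015b). A secure control framework for resource-limited adversaries. *Automatica*, 51, 135–148.

Weerakkody, S. and Sinopoli, B. (2015). Detecting integrity attacks on control systems using a moving target approach. In *54th IEEE Conference on Decision and Control*. arXiv:1706.08182.

Zadeh, L.A. (1950). Correlation functions and power spectra in variable networks. *Proceedings of the IRE*, 38, 1342–1345.
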